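\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip,hyperref}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}
\floatname{algorithm}{Procedure}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathrm{T}}
\newcommand{\So}{\Sigma_{obs}}
\newcommand{\tS}{\tilde\Sigma}
\newcommand{\tO}{\tilde\Omega}
\newcommand{\tG}{\tilde G}
\newcommand{\soft}{\operatorname{soft}}

\title{Learning Gaussian graphical models with latent confounders\\ of arbitrary strength and coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few latent confounders can hide the graph of a Gaussian graphical model. Guarantees for removing them by principal component analysis need confounders that stand out in the spectrum, and the fast rates also need nearly flat loadings. In this paper, we allow a fixed number $r$ of confounders of any strength and determine how the error depends on the largest leverage $\delta$ of their loading space. Suppose that the covariance and precision matrices have bounded absolute row sums and that the degree of the graph is at most $c/\delta$. With $n$ observations of $p$ variables, the minimax entrywise error for either matrix is
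\[
\min\Big\{1,\ \sqrt{\ln p/n}+(\delta\sqrt p)^{2r/(2r+1)}/\sqrt n\Big\}.
\]
This holds up to constants outside a polylogarithmic window of $\delta$, and up to $(\ln p)^{1/(4r+2)}$ inside it. The estimator runs in polynomial time and needs no eigengap. For one confounder with small constant leverage, order $p^{2/3}$ observations are necessary and sufficient to recover a bounded-degree graph with edges of small fixed strength.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks are a common summary of the dependence among genes, brain regions or asset returns. In a Gaussian graphical model (GGM), the edges of the network are the nonzero off-diagonal entries of the precision matrix $\Omega=\Sigma^{-1}$ \cite{lauritzen}. Under suitable conditions, the graphical lasso \cite{glasso,ravikumar} and CLIME \cite{clime} estimate every entry of a sparse $\Omega$ to within order $\sqrt{\ln p/n}$.

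Batch effects and market factors disturb this picture \cite{leek,parsana}. They add a low-rank term to the covariance matrix, or equivalently subtract one from the precision matrix:
\begin{equation}\label{eq:decomp}
\So=\Sigma+L_\Sigma,\qquad \So^{-1}=\Omega-L_\Omega .
\end{equation}
PCA+GGM works with the first identity and discards leading principal components before fitting a graph. The latent variable GGM (LVGGM) works with the second and fits both terms together.

Wang, Franks and Oh \cite{wfo} analyzed PCA+GGM for a confounder $L_\Sigma=\sigma^2vv^\T$, where $v$ is a unit eigenvector of $\Sigma$ and $\sigma^2>\|\Sigma\|_2$. For general $v$, their entrywise error bound has order $\sqrt{p/n}+\|v\|_\infty^2$. For $\|v\|_\infty\lesssim p^{-1/2}$ and a large eigengap, it has order $\sqrt{\ln p/n}+1/p$. These bounds leave three questions. How does the error depend on $\|v\|_\infty$ between the two cases? What is possible when the confounder need not be strong? Can the term that does not decrease with $n$ be removed?

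We answer these questions for any fixed rank $r$. Write $\delta$ for the largest leverage of the loading space, so that $\delta=\|v\|_\infty^2$ in rank one. Our contributions are as follows.
\begin{itemize}
\item We propose a moment correction, MC+GGM, and bound its error without any assumption on the strength of the confounders or on their alignment with $\Sigma$. In rank one, $\sqrt{p/n}$ is replaced by $\sqrt{\ln p/n}+\|v\|_\infty^{4/3}p^{1/3}/\sqrt n$, up to a factor of at most $(\ln p)^{1/6}$ in the second term. The term $\delta$ disappears when the degree is at most $c/\delta$.
\item We prove a matching lower bound. The price of confounding is $(\delta\sqrt p)^{2r/(2r+1)}/\sqrt n$, so every additional confounder changes the exponent: $2/3$, $4/5$, $6/7$, and so on.
\end{itemize}

Section \ref{sec:setup} states the model, reviews earlier work and describes the method. Section \ref{sec:theory} gives the bounds and compares them with those for PCA+GGM and LVGGM. Section \ref{sec:conclusion} concludes, and Appendix \ref{app} contains the proofs.

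Our notation is as follows. For a matrix $B$, the symbols $\|B\|_\infty$, $\|B\|_2$, $\|B\|_F$ and $\|B\|_{L_1}$ denote the largest absolute entry, the spectral norm, the Frobenius norm and the largest absolute column sum. The matrix $\soft(B,\epsilon)$ has entries $\operatorname{sign}(B_{ij})(|B_{ij}|-\epsilon)_+$. We write $e_j$ for a coordinate vector and $\|v\|_B^2=v^\T Bv$. For a polynomial $\phi(x)=\sum_k\phi_kx^k$ and $a>0$, put $|\phi|_a=\sum_k|\phi_k|a^k$. Positive constants $c,C$ may change between lines and depend only on $r$ and on the bound $M$ introduced below.

\section{Problem setup and review}\label{sec:setup}

\subsection{Gaussian graphical models with confounders}

We observe $n$ independent copies of
\begin{equation}\label{eq:model}
X_{obs}=X+AZ,\qquad X\sim N(0,\Sigma),\quad Z\sim N(0,I_r),
\end{equation}
where $X$ and $Z$ are independent and $A\in\mathbb R^{p\times r}$ is unknown. Let $P$ be the orthogonal projector onto the column space of $A$. Throughout, $p\ge3$, $r\geq1$, $M\ge2$, $1/p\le\delta\le1$, and
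\begin{equation}\label{eq:ass}
M^{-1}I\preceq\Sigma\preceq MI,\qquad \max_j\|Pe_j\|_2^2\le\delta .
\end{equation}
The singular values of $A$ are unrestricted and may be zero. Following \cite{clime,wfo}, let $\mathcal U(s,M)$ be the set of positive definite $\Omega$ with $\|\Omega\|_{L_1}\le M$ and at most $s$ nonzero entries in each row.

CLIME minimizes $\sum_{ij}|B_{ij}|$ subject to $\|\hat\Sigma B-I\|_\infty\le\lambda$ and then symmetrizes. Its output obeys a deterministic bound \cite[Theorem 6]{clime}:
\begin{equation}\label{eq:clime}
\lambda\ge\|\Omega\|_{L_1}\|\hat\Sigma-\Sigma\|_\infty\quad\Longrightarrow\quad\|\hat\Omega-\Omega\|_\infty\le4\|\Omega\|_{L_1}\lambda .
\end{equation}

\subsection{Latent variable Gaussian graphical models}

Chandrasekaran, Parrilo and Willsky \cite{cpw} penalize the likelihood by an $\ell_1$ norm and a nuclear norm. Their entrywise error bound has order $\sqrt{p/n}$. It requires $n\gtrsim p$, an irrepresentability condition, and a lower bound on the nonzero eigenvalues of $L_\Omega$. Peng and Shen \cite{peng} extend exact recovery to indefinite low-rank terms and contaminated data, and show that recovering the inertia of a bounded low-rank term needs $n\gtrsim p$.

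Ren and Zhou \cite{renzhou} obtain the rate $\sqrt{\ln p/n}$ by ignoring the confounders. They assume that $\So$ has bounded spectrum, that $L_\Omega$ has flat eigenvectors, and that its entries are below the noise level; see also \cite{rszz}.

\subsection{PCA+GGM}

The two covariance bounds quoted in Section \ref{sec:intro} are Theorems 1 and 2 of \cite{wfo}. The first assumes $n\ge p$, and the second assumes an eigengap much larger than $p\sqrt{\ln p/n}$. Theorem 3 of \cite{wfo} transfers them to $\Omega\in\mathcal U(s,M)$ through CLIME.

For factors with eigenvalues of order $p$, the rate $\sqrt{\ln p/n}+p^{-1/2}$ holds without alignment \cite{poet,flw}. Later work treats weaker factors that remain above the spectral detection threshold \cite{fyz}, and an overestimated number of factors \cite{liao}. The RSVP estimator \cite{rsvp} recovers $\Sigma$ up to scale without a large eigengap. Its main bound contains the term $\delta\min(p/n,\|A\|_2^2)$. We know of no published result that identifies the optimal dependence on $\delta$ when the strength is unrestricted.

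\subsection{Moment correction}

A confounder with eigenvalue $\lambda\ll\sqrt{p/n}$ produces no outlying sample eigenvalue \cite{bbp}, but it can still shift an entry of $\So$ by $\lambda\delta$. This shift can be found without estimating the eigenvector. Indeed, if $L=\lambda vv^\T$, then $L_{11}=(L^2)_{11}^2/(L^3)_{11}$, and single entries of matrix powers can be estimated from far fewer than $p$ observations. The method below extends this identity to rank $r$ and unknown $\Sigma$.

Fix a confidence parameter $1\le q\le\ln p$ and define
\begin{equation}\label{eq:psi}
\kappa=\delta\sqrt p,\qquad
\psi=\frac1{\sqrt n}\min_{0<\alpha\le1}\Big\{\kappa\alpha+\alpha^{-r}\sqrt{\ln p}+\alpha^{-2r}\sqrt q\Big\}.
\end{equation}
From now on, $\alpha$ denotes the minimizer. Let $\Pi$ be the set of polynomials $\pi$ of degree at most $r$ with $\pi(0)=1$ and $|\pi|_\alpha\le4^r$.

We begin with a \emph{conditioning step} that weakens strong confounders. Let $n_0=\lfloor n/4\rfloor$, let the columns of $Q$ be an orthonormal basis for the span of the first $n_0$ observations, and put $H=\gamma QQ^\T$. Here $\gamma\le1/(4M)$ is a small positive constant. Stack the other observations as the rows of $\mathbf X$, and let $\mathbf Y$ be $\sqrt\gamma\,\mathbf XQ$ plus simulated standard Gaussian noise. Choose, as a function of $\mathbf Y$, a matrix $O$ with $n-2n_0$ orthonormal rows and $O\mathbf Y=0$.

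A \emph{batch} is a set of previously unused rows of $O\mathbf X$. Procedure \ref{proc1} uses $4r+3$ batches to estimate the error of a current guess. Procedure \ref{proc2} iterates it with batch sizes $m_k=\lfloor n2^{-k}/(16r+12)\rfloor$. The constants $\gamma$, $C_*$ and $C_{**}$ are fixed in the proofs.

\begin{algorithm}[ht]
\caption{One correction round}\label{proc1}
\begin{algorithmic}[1]
\Statex \textbf{Input}: symmetric $\tS$; $U\in\mathbb R^{p\times p}$; scale $t$; batch size $m$
\Statex \textbf{Output}: estimate $\hat E$ of $U^\T(\Sigma-\tS)U$
\State Put $\tG=I+H\tS$ and $\tau=16t/\alpha$. A batch with uncentered sample covariance $S$ yields $\hat D=S-\tS\tG^{-1}$.
\State If $m\ge p$, use one batch to form $\Gamma=(\tau I+\hat D)^{-1}$. Otherwise put $\Gamma=I/\tau$.
\State From $2r+1$ batches form
\[\hat T_k=U^\T\tG^\T\hat D_0\Gamma\hat D_1\cdots\Gamma\hat D_k\tG U,\qquad 0\le k\le2r,\]
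and write $\hat T(\phi)=\sum_k\phi_k\hat T_k$. Form a second copy $\hat T'$ from $2r+1$ further batches.
\State Let $\mathcal V=\operatorname{span}(\hat T_1,\dots,\hat T_r)$. Choose a set $\mathcal I$ of at most $r$ positions such that $\|E\|_\infty\le r\max_{(i,j)\in\mathcal I}|E_{ij}|$ for all $E\in\mathcal V$.
\State For $(i,j)\in\mathcal I$, let $\hat\pi$ minimize $\max_{1\le k\le r}\alpha^{-k}|\hat T'(x^k\pi)_{ij}|$ over $\pi\in\Pi$, and put $\hat\theta_{ij}=\hat T'(\hat\pi)_{ij}$.
\State Let $E$ minimize $\max_{(i,j)\in\mathcal I}|E_{ij}-\hat\theta_{ij}|$ over $\hat T_0+\mathcal V$. Return $\hat E=(E+E^\T)/2$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{MC+GGM}\label{proc2}
\begin{algorithmic}[1]
\Statex \textbf{Input}: the observations; $r$, $M$, $\delta$, $q$
\Statex \textbf{Output}: estimates $\hat\Sigma$ and $\hat\Omega$
\State If $C_*(\psi+\delta)\ge M$, return zero matrices. Otherwise carry out the conditioning step.
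\State Put $\epsilon_k=2^kC_*(\psi+\delta)$ and $\hat\Sigma=0$. Let $K\geq0$ be least with $\epsilon_K\ge M$. For $k=K,\dots,1$, set $\tS=\soft(\hat\Sigma,\epsilon_k)$, run Procedure \ref{proc1} on $(\tS,I,\gamma\epsilon_k/\delta,m_k)$, and set $\hat\Sigma=\tS+\hat E$.
\State Obtain an initial $\hat\Omega$ by applying CLIME to $\hat\Sigma$ with $\lambda=M\epsilon_0$.
\State (Refinement, used for sparse graphs when $\delta>\psi$.) Reset $\epsilon_k=2^kC_*\psi$. Let $K\geq0$ be least with $\epsilon_K\ge2C_{**}\delta$. For $k=K,\dots,1$, set $\tO=\soft(\hat\Omega,\epsilon_k)$, run Procedure \ref{proc1} on $(\tO^{-1},\tO,\gamma\epsilon_k/\delta,m_k)$, and set $\hat\Omega=\tO-\hat E$.
\end{algorithmic}
\end{algorithm}

The set $\mathcal I$ exists by Cramer's rule: write a basis of $\mathcal V$ as a matrix with $p^2$ rows, and select $\dim\mathcal V$ rows with the largest absolute determinant. Steps 5 and 6 of Procedure \ref{proc1} are small linear programs. For fixed $r$, the whole method therefore takes polynomial time.

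Several ingredients come from earlier work. Kong and Valiant \cite{kong} combine unbiased estimates of covariance powers to estimate a residual variance when $n\ll p$. Annihilating $r$ atoms by a polynomial is Prony's method, and exponents that depend on the number of atoms are familiar from finite mixtures \cite{heinrich,wuyang}. The projector $QQ^\T$ is the statistic used by RSVP, and the effect of noisy linear conditioning on a precision matrix also appears in \cite{peng}. The set $\mathcal I$ is a barycentric spanner \cite{awerbuch}. Decreasing thresholds are used in robust PCA \cite{netrapalli}, and the refinement is a corrected form of the Newton step in \cite{jankova}.

\section{Theoretical analysis and model comparisons}\label{sec:theory}

We first bound the error of MC+GGM, then give the lower bound, and finally compare with the earlier methods.

\subsection{Convergence analysis of MC+GGM}

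Carrying out the minimization in \eqref{eq:psi} gives
\begin{equation}\label{eq:three}
\sqrt n\,\psi\asymp\sqrt{\ln p}+\kappa^{\frac{2r}{2r+1}}q^{\frac1{4r+2}}+\kappa^{\frac r{r+1}}(\ln p)^{\frac1{2r+2}}.
\end{equation}
The last term is dominated by one of the others unless
\begin{equation}\label{eq:window}
\sqrt{\ln p}<\kappa<(\ln p)^{1+1/(2r)}.
\end{equation}
When $q=\ln p$, it is always dominated.

\begin{theorem}\label{thm1}
Assume \eqref{eq:model}, \eqref{eq:ass} and $\|\Sigma\|_{L_1}\le M$. With probability at least $1-Ce^{-q}$,
\[
\|\hat\Sigma-\Sigma\|_\infty\le C(\psi+\delta).
\]
\end{theorem}
\begin{proof}
Confounder eigenvalues below the scale $t$ contribute a bias of order $\delta t$. The at most $r$ others are annihilated by a polynomial in $\Pi$, and learning this polynomial amplifies the noise by $\alpha^{-2r}$. Appendix \ref{app} gives the full argument.
\end{proof}

The bound on $\|\Sigma\|_{L_1}$ takes the place of the eigenvector assumption in \cite{wfo}; neither implies the other. Some condition of this kind is needed. Take a flat unit vector $v\perp e_1$ with $\lceil1/\delta\rceil$ nonzero entries and a large $\lambda$. Replacing $A=\sqrt\lambda\,v$ by $\sqrt\lambda(v+e_1/\lambda)$ changes $AA^\T$ by a matrix with bounded spectral norm and entries of order $\sqrt\delta$. Under \eqref{eq:ass} alone, with $M\geq4$, this change can be absorbed into $\Sigma$.

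For the precision matrix, the extra condition is not needed in either of the regimes studied in \cite{wfo}.

\begin{theorem}\label{thm2}
Assume \eqref{eq:model}, \eqref{eq:ass}, $\Omega\in\mathcal U(s,M)$, and at least one of
\[
\text{\upshape(a)}\ n\ge p,\qquad\text{\upshape(b)}\ \delta\le\sqrt{\ln p/p},\qquad\text{\upshape(c)}\ \|\Sigma\|_{L_1}\le M.
\]
If {\upshape(c)} is not assumed, replace Steps 2 and 3 of Procedure \ref{proc2} by the estimator of Lemma \ref{lem:pilot}. There is $c_0>0$, depending only on $r$ and $M$, such that the following hold with probability at least $1-Ce^{-q}$.
\begin{enumerate}
\item[\upshape(i)] The initial estimate satisfies $\|\hat\Omega-\Omega\|_\infty\le C(\psi+\delta)$.
\item[\upshape(ii)] If $s\delta\le c_0$, the refined estimate satisfies $\|\hat\Omega-\Omega\|_\infty\le C\psi$. Under {\upshape(c)}, it also yields an estimate of $\Sigma$ with entrywise error at most $C\psi$.
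\end{enumerate}
\end{theorem}
\begin{proof}
For a sparse graph, the spectral error of the current guess decreases along with its entrywise error, so $t$ can keep decreasing. See Appendix \ref{app}.
\end{proof}

In case (ii), thresholding recovers the graph and the signs of its edges once all nonzero entries exceed $2C\psi$ in magnitude. The condition $s\delta\le c_0$ has the same form as the deterministic condition for noiseless sparse plus low-rank decomposition \cite{hsu}.

\subsection{Lower bound}

Let $\mathcal F$ be the set of pairs $(\Sigma,A)$ that satisfy \eqref{eq:ass}, $\|\Sigma\|_{L_1}\le M$ and $\Omega\in\mathcal U(s,M)$.

\begin{theorem}\label{thm3}
Let $s\ge2$, $n>r$ and $p\ge C$. For every estimator $\hat\Omega$,
\[
\sup_{\mathcal F}\ \mathbb P\bigg(\|\hat\Omega-\Omega\|_\infty\ge c\min\Big\{1,\ \sqrt{\frac{\ln p}n}+\frac{\kappa^{2r/(2r+1)}}{\sqrt n}+\delta\,\mathbf 1_{\{s\delta\ge1\}}\Big\}\bigg)\ge\frac14 .
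\]
The same bound holds for estimators of $\Sigma$. If $\kappa\ge1$, every test of the empty graph against a single specified edge of magnitude $c\min\{1,\kappa^{2r/(2r+1)}/\sqrt n\}$ has worst-case error probability at least $1/4$.
\end{theorem}
\begin{proof}
We attach a chain of $r$ weak confounders to one pair of variables. Changing the last link of the chain changes the edge between the pair, while its statistical effect is attenuated at each link. See Appendix \ref{app}.
\end{proof}

Take $q$ to be a large constant and $s\delta\le c_0$. Outside the window \eqref{eq:window}, Theorems \ref{thm2} and \ref{thm3} show that the minimax rate over $\mathcal F$, for both $\Sigma$ and $\Omega$, is
\[
\min\Big\{1,\ \sqrt{\frac{\ln p}n}+\frac{(\delta\sqrt p)^{2r/(2r+1)}}{\sqrt n}\Big\}.
\]
If $s\delta\ge1$, the term $\delta$ must be added to the sum. Inside the window, the bounds differ by a factor of at most $C(\ln p)^{1/(4r+2)}$, and we have not closed this gap.

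\subsection{Comparison with PCA+GGM and LVGGM}

For $r=1$, $\delta=\|v\|_\infty^2$ and $q=\ln p$, our bounds hold with probability $1-C/p$, as in \cite{wfo}, and
\[
\psi\asymp\sqrt{\frac{\ln p}n}+\frac{\|v\|_\infty^{4/3}\,p^{1/3}(\ln p)^{1/6}}{\sqrt n}.
\]
For every $v$, this is smaller than $\sqrt{p/n}$ by a power of $p$. It has order $\sqrt{\ln p/n}$ whenever $\|v\|_\infty\le(\ln p/p)^{1/4}$, whereas \cite{wfo} asks for $\|v\|_\infty\lesssim p^{-1/2}$. By Theorem \ref{thm3}, the exponent $1/4$ cannot be lowered when the strength is unrestricted.

Cases (a) and (b) cover the two settings in which \cite{wfo} estimates $\Omega$, provided that $\|\Omega\|_{L_1}$ is bounded. There, Theorem \ref{thm2} drops the eigengap and alignment assumptions, and part (ii) also removes the terms $\|v\|_\infty^2$ and $1/p$.

To compare with LVGGM, fix $s$ and a constant $\delta\le c_0/s$. Suppose that every edge has magnitude at least $\omega\le c$. Then the sample size that is necessary and sufficient for graph recovery over $\mathcal F$ is
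\[
n\asymp p^{2r/(2r+1)}/\omega^2 .
\]
The guarantee in \cite{cpw} needs $n\gtrsim p/\omega^2$. It also recovers the rank of $L_\Omega$, which we do not attempt. Thus the graph can be learned from polynomially fewer observations than the confounders themselves.

\subsection{Tuning parameters}

The method needs upper bounds on $r$, $M$ and $\delta$, and the rate is expressed in terms of the bounds supplied. The degree is used only to decide whether to run the refinement. We have not optimized the constants, and the repeated sample splitting is chosen to simplify the analysis. We make no claim about numerical performance.

\section{Conclusion}\label{sec:conclusion}

We have determined how the coherence of a fixed number of confounders limits entrywise estimation in a Gaussian graphical model when their strength is arbitrary. For sparse graphs, confounding leaves the rate unchanged up to leverage $\sqrt{\ln p/p}$. Beyond this level, the error grows with an exponent set by the number of confounders.

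Open problems include the exact rate in the window \eqref{eq:window}, adaptation to unknown $r$ and $\delta$, and removing condition (c) of Theorem \ref{thm2} when neither (a) nor (b) holds.

\begin{appendices}
\section{Proofs}\label{app}

\textbf{Proof outline:} Lemma \ref{lem:cond} describes the conditioned sample. Lemmas \ref{lem:bias}--\ref{lem:round} analyze one round, and Lemma \ref{lem:pilot} supplies the alternative initial estimate. Lemmas \ref{lem:peel} and \ref{lem:tv} give the lower bound. Write $\eta=\sqrt{p/n}$.

We use standard Gaussian bounds \cite[Chapters 2 and 6]{wainwright}. Let $\xi$ be an $m\times k$ standard Gaussian matrix and let $F$ be fixed. Each of the following fails with probability at most $e^{-m/32}$:
\begin{equation}\label{eq:g0}
\|\xi F\|_2\le\|F\|_F+2\sqrt m\|F\|_2,\qquad \sigma_{\min}(\xi)\ge\sqrt m/2\quad(\text{if }m\ge16k).
\end{equation}
Let $S$ be the sample covariance of $m$ independent $N(0,\Theta)$ vectors. For fixed $v,w,F$ and $1\le z\le2m$, each of the following fails with probability at most $Ce^{-z}$:
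\begin{align}
|w^\T(S-\Theta)v|&\le C\sqrt{z/m}\,\|v\|_\Theta\|w\|_\Theta,\label{eq:g1}\\
\|F\Theta^{-1/2}(S-\Theta)v\|_2&\le C(\|F\|_F+\sqrt z\|F\|_2)\|v\|_\Theta/\sqrt m,\label{eq:g2}\\
\|S-\Theta\|_2&\le C\|\Theta\|_2\sqrt{(p+z)/m}\qquad(\text{if }m\ge p).\label{eq:g3}
\end{align}
To see \eqref{eq:g2}, note that for a unit vector $u$, the vector $(\xi^\T\xi/m-I)u$ is distributed as $(\chi_m^2/m-1)u+(\chi_m/m)(I-uu^\T)g$, where $g$ is an independent standard Gaussian vector.

\begin{lemma}\label{lem:cond}
Given the first $n_0$ observations, the rows of $O\mathbf X$ are independent $N(0,\Theta)$, where $\Theta=(\So^{-1}+H)^{-1}$. We have $(M+1)^{-1}I\preceq\Theta\preceq\So$ and $H\Theta H\preceq H$. If $n\ge C\ln p$, then with probability at least $1-2/p$,
\[
\|\Theta\|_2\le C(1+\eta),\qquad\|\Theta\|_F^2\le Cp .
\]
\end{lemma}
\begin{proof}
By Gaussian conditioning, $\mathbf X=\mathbf YF+\mathbf R$ for a fixed matrix $F$, where $\mathbf R$ is independent of $\mathbf Y$ and has independent $N(0,\Theta)$ rows. Hence $O\mathbf X=O\mathbf R$ has the stated law. The matrix inequalities follow from $\So^{-1}\preceq\Theta^{-1}\preceq(M+1)I$ and $H\preceq\Theta^{-1}$.

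For $b$ in the range of $Q$, split $2u^\T x=2(u-b)^\T x+2b^\T x$ in the formula $u^\T\Theta u=\max_x(2u^\T x-x^\T\Theta^{-1}x)$. This gives
\begin{equation}\label{eq:var}
u^\T\Theta u\le\|u-b\|_{\So}^2+\|b\|_2^2/\gamma .
\end{equation}
Put $t_0=M(1+\eta)$ and write $\So=V\Lambda V^\T+R$, where the first term collects the eigenvalues above $t_0$. If there are none, then $\|\Theta\|_2\le t_0$. At most $r$ eigenvalues of $\So$ exceed $M$, so $F_0=(R^2+R)^{1/2}$ satisfies $\|F_0\|_2\le2t_0$ and $\|F_0\|_F^2\le Cn_0t_0^2$.

Represent the first $n_0$ observations as $\mathbf X_0=\xi\Lambda^{1/2}V^\T+\xi'R^{1/2}$ with standard Gaussian $\xi,\xi'$. By \eqref{eq:g0}, with the stated probability, $\sigma_{\min}(\xi)\ge\sqrt{n_0}/2$ and $\|\xi'F_0\|_2\le C\sqrt{n_0}t_0$. For a unit vector $u$, take $y=\xi(\xi^\T\xi)^{-1}\Lambda^{-1/2}V^\T u$, so that $\|y\|_2^2\le4/(n_0t_0)$. Then $b=\mathbf X_0^\T y=VV^\T u+w$, where $w=R^{1/2}(\xi')^\T y$ is orthogonal to $V$ and
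\[
w^\T Rw+\|w\|_2^2=\|F_0(\xi')^\T y\|_2^2\le Ct_0 .
\]
Now \eqref{eq:var} gives $\|\Theta\|_2\le Ct_0/\gamma$. Finally, $\|\Theta\|_F^2\le pM^2+r\|\Theta\|_2^2\le Cp$.
\end{proof}

We condition on this event and consider one round, with its inputs held fixed. Put $N=\Sigma-\tS$. Assume that, for some $q'\ge1$ and a large constant $C_1$,
\begin{equation}\label{eq:round}
\begin{gathered}
\|\tS\|_2\le2M,\qquad\|U\|_{L_1}\le M,\qquad\|N\|_2\le t\le1/\delta,\\
q'+\ln p\le m\le n,\qquad\tau\ge C_1\sqrt{(p+q')/m}.
\end{gathered}
\end{equation}
Define
\begin{gather*}
D=\Theta-\tS\tG^{-1},\qquad W=\Gamma^{-1}-D,\qquad T(\phi)=U^\T\tG^\T D\,\phi(\Gamma D)\,\tG U,\\
\nu=\max_j\|NUe_j\|_2^2,\qquad\beta=\delta t+(\gamma+t^{-1})\nu .
\end{gather*}
The matrix $D$ is symmetric because $\tS\tG^{-1}=\tG^{-\T}\tS$. With probability at least $1-Ce^{-q'}$,
\begin{equation}\label{eq:W}
\tau I/2\preceq W\preceq3\tau I/2 .
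\end{equation}
Indeed, if $m\ge p$, then $\|\Theta\|_2\le C$ and \eqref{eq:g3} applies. If $m<p$, then $\|D\|_2\le C(1+\eta)\le\tau/2$.

\begin{lemma}\label{lem:bias}
Under \eqref{eq:round} and \eqref{eq:W}, we have $0\prec\Gamma\preceq4I/\tau$ and $\|\Gamma D\|_2\le\sqrt3$. There is $\pi_*\in\Pi$, determined by $\Gamma$ and $D$, such that
\begin{gather}
\|T(x^k\pi_*)-\mathbf 1_{\{k=0\}}U^\T NU\|_\infty\le C'\alpha^k\beta\qquad(0\le k\le r),\label{eq:bias}\\
|\pi_*|_1\max_j\|\tG Ue_j\|_\Theta^2\le C\alpha^{-r}.\label{eq:amp}
\end{gather}
The constant $C'$ does not depend on the choice of $\gamma$.
\end{lemma}
\begin{proof}
Let $G=I+H\Sigma=\tG+HN$. The matrices $G$, $\tG$ and their inverses have spectral norm at most $2$, and $\gamma\|N\|_2\le1$. Since $\Sigma G^{-1}=(\Omega+H)^{-1}$, direct multiplication gives $D=L'+N'$ with
\[
L'=\Theta-\Sigma G^{-1}=(I+\So H)^{-1}AA^\T G^{-1},\qquad N'=\Sigma G^{-1}-\tS\tG^{-1}=\tG^{-\T}NG^{-1}.
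\]
Thus $0\preceq L'\preceq\Theta$, the rank of $L'$ is at most $r$, $L'G(I-P)=0$, and $\|N'\|_2\le4\|N\|_2\le4t$.

\emph{The polynomial.} Put $Y=W^{-1/2}DW^{-1/2}$. Since $\|W^{-1/2}N'W^{-1/2}\|_2\le8t/\tau=\alpha/2$, all eigenvalues of $Y$ are at least $-\alpha/2$, and at most $r$ exceed $\alpha/2$. Call the latter \emph{large} and denote them by $y_1\ge y_2\ge\cdots$. We have
\[
\Gamma=W^{-1/2}(I+Y)^{-1}W^{-1/2},\qquad\Gamma D=W^{-1/2}(I+Y)^{-1}YW^{1/2},
\]
which proves the first two claims. Put $x_l=y_l/(1+y_l)\ge\alpha/3$ and $\pi_*(x)=\prod_l(1-x/x_l)$. Then $\pi_*\in\Pi$.

\emph{Three bilinear bounds.} Let $\phi$ be a multiple of $\pi_*$ with $|\phi|_\alpha\le1$, and let $f(y)=\phi(y/(1+y))$. This function vanishes at the large eigenvalues. At the other eigenvalues, $|y/(1+y)|\le2|y|\le\alpha$. Hence, on the whole spectrum of $Y$,
\[
|f(y)|\le1,\qquad|f(y)-\phi(0)|\le2|y|/\alpha,\qquad|yf(y)|\le\min(\alpha/2,|y|).
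\]
Consider the symmetric matrix $\Phi=D\phi(\Gamma D)=W^{1/2}Yf(Y)W^{1/2}$ and the seminorm given by $[w]^2=w^\T W^{1/2}|Yf(Y)|W^{1/2}w$. Using $YW^{1/2}=W^{-1/2}D$, we obtain
\begin{equation}\label{eq:bil}
\begin{gathered}
|w^\T\Phi w'|\le\sqrt3\,\|Dw\|_2\|w'\|_2,\qquad|w^\T(\Phi-\phi(0)D)w'|\le\frac{\|Dw\|_2\|Dw'\|_2}{4t},\\
|w^\T\Phi w'|\le[w][w'].
\end{gathered}
\end{equation}
Moreover, $[w]^2\le12t\|w\|_2^2$. From $|Y|\preceq Y+4\tau^{-1}\|N'\|_2I$ we also get
\[
[w]^2\le w^\T Dw+6\|N'\|_2\|w\|_2^2\le\|w\|_\Theta^2+C\|w\|_2^2 .
\]

\emph{The bias.} A column $u$ of $U$ satisfies $\|Pu\|_2\le M\sqrt\delta$. Decompose
\[
\tG u=z+g,\qquad z=G(I-P)u,\qquad g=GPu-HNu .
\]
Then $Dz=\tG^{-\T}N(I-P)u$, and therefore
\[
\|Dz\|_2\le C(\sqrt\nu+\|N\|_2\sqrt\delta),\qquad\|g\|_2\le C(\sqrt\delta+\gamma\sqrt\nu),\qquad[g]^2\le C(\delta t+\gamma\nu).
\]
For the last inequality, apply the first bound on $[\,\cdot\,]$ to $GPu$, apply the second to $HNu$, and use $H\Theta H\preceq H$.

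Decompose a second column $u'$ in the same way. Since $\sqrt{\delta\nu}\le\delta t+\nu/t$, the bounds \eqref{eq:bil} give
\[
|(z+g)^\T\Phi(z'+g')-\phi(0)z^\T Dz'|\le C\beta .
\]
Also,
\[
z^\T Dz'=u^\T(I-P)(N+NH\tG^{-\T}N)(I-P)u',
\]
which differs from $u^\T Nu'$ by at most $C(\sqrt{\delta\nu}+\delta t+\gamma\nu)\le C\beta$. None of these constants depends on $\gamma$. As $|x^k\pi_*|_\alpha\le4^r\alpha^k$, this proves \eqref{eq:bias}.

\emph{The amplification.} Because $L'z=0$, we have
\[
\|\tG u\|_\Theta^2\le C+g^\T L'g\le C(1+\delta\|L'\|_2).
\]
Also $|\pi_*|_1\le(4/\alpha)^r$. If there is no large eigenvalue, then $\|L'\|_2\le16t\le16/\delta$, and \eqref{eq:amp} follows. Otherwise, $\|L'\|_2\le\min\{2\tau y_1,C(1+\tau)\}$ and $|\pi_*|_1\le(4/\alpha)^{r-1}(2+1/y_1)$. Hence
\[
\delta\|L'\|_2|\pi_*|_1\le C\alpha^{1-r}(1+\delta\tau)\le C\alpha^{-r},
\]
because $\delta\tau\le16/\alpha$.
\end{proof}

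\begin{lemma}\label{lem:noise}
Assume \eqref{eq:round}, and condition on a $\Gamma$ for which \eqref{eq:W} holds. Fix $(i,j)$ and $1\le z\le q'+2\ln p$. With probability at least $1-Ce^{-z}$,
\[
|\hat T(x^k\pi_*)_{ij}-T(x^k\pi_*)_{ij}|\le C\alpha^{-r}\sqrt{z/m}\qquad(0\le k\le r).
\]
\end{lemma}
\begin{proof}
First, $\|\Gamma Dv\|_\Theta\le C\|v\|_\Theta$ for all $v$. If $m\ge p$, this holds because $\Theta$ has bounded condition number and $\|\Gamma D\|_2\le\sqrt3$. If $m<p$, then $\Gamma=I/\tau$ and
\[
\|Dv\|_\Theta\le\|\Theta\|_2\|v\|_\Theta+C\|\Theta\|_2^{1/2}\|v\|_2\le C\tau\|v\|_\Theta .
\]
Next, $F=\Theta^{1/2}\Gamma\Theta^{1/2}$ satisfies $\|F\|_F\le C\sqrt p/\tau\le C\sqrt m$ and $\sqrt z\|F\|_2\le C\sqrt z(1+1/\tau)\le C\sqrt m$. By \eqref{eq:g2}, any $v$ independent of $\hat D_l$ obeys $\|\Gamma\hat D_lv\|_\Theta\le C\|v\|_\Theta$ with probability at least $1-Ce^{-z}$.

Put $a=\tG Ue_i$ and $a'=\tG Ue_j$. For $k\le2r$, telescoping gives
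\[
(\hat T_k-T(x^k))_{ij}=\sum_{l=0}^k\big((\Gamma D)^la\big)^\T(\hat D_l-D)\,\Gamma\hat D_{l+1}\cdots\Gamma\hat D_ka'.
\]
The two vectors that multiply $\hat D_l-D$ are independent of it. By the preceding bounds, their $\Theta$-norms are at most $C\|a\|_\Theta$ and $C\|a'\|_\Theta$. By \eqref{eq:g1}, the sum has magnitude at most $C\sqrt{z/m}\,\|a\|_\Theta\|a'\|_\Theta$. Multiply by the coefficients of $\pi_*$ and use \eqref{eq:amp}.
\end{proof}

\begin{lemma}\label{lem:round}
Under \eqref{eq:round}, with probability at least $1-Ce^{-q'}$,
\[
\|\hat E-U^\T NU\|_\infty\le C_0\beta+C\,\frac{\alpha^{-r}\sqrt{\ln p}+\alpha^{-2r}\sqrt{q'}}{\sqrt m},
\]
where $C_0$ does not depend on the choice of $\gamma$.
\end{lemma}
\begin{proof}
Work on the event \eqref{eq:W}. Lemma \ref{lem:bias}, Lemma \ref{lem:noise} and a union bound give
\[
\|\hat T(\pi_*)-U^\T NU\|_\infty\le\rho_1:=C'\beta+C\alpha^{-r}\sqrt{(q'+2\ln p)/m}.
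\]
Given $\Gamma$, the set $\mathcal I$ is independent of $\hat T'$. We may therefore apply Lemma \ref{lem:noise} to $\hat T'$ at its at most $r$ positions, with $z=q'$. Fix one such position, and let $J$ be the objective in Step 5. Then
\[
J(\hat\pi)\le J(\pi_*)\le\rho:=C'\beta+C\alpha^{-2r}\sqrt{q'/m},\qquad|(\hat T'(\pi_*)-U^\T NU)_{ij}|\le\rho .
\]
Now use the identity $\hat\pi-\pi_*=(1-\pi_*)\hat\pi-(1-\hat\pi)\pi_*$. Both $1-\pi_*$ and $1-\hat\pi$ are combinations of $x,\dots,x^r$ with $|\cdot|_\alpha\le4^r$. Hence
\[
|\hat T'(\hat\pi)_{ij}-\hat T'(\pi_*)_{ij}|\le4^r\{J(\hat\pi)+J(\pi_*)\},
\]
and $\hat\theta_{ij}$ has error at most $\rho_2:=(2\cdot4^r+1)\rho$.

The matrix $\hat T(\pi_*)$ is feasible in Step 6, with objective at most $\rho_1+\rho_2$. So $E-\hat T(\pi_*)$ belongs to $\mathcal V$ and is bounded by $2(\rho_1+\rho_2)$ on $\mathcal I$. It follows that $\|E-U^\T NU\|_\infty\le\rho_1+2r(\rho_1+\rho_2)$. Symmetrizing does not increase this error.
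\end{proof}

\begin{lemma}\label{lem:pilot}
Suppose that $\|\Omega\|_{L_1}\le M$, $\delta(1+\eta)\le1$ and $n\ge C\ln p$. Let $S$ come from a batch of size $\lfloor n/4\rfloor$. Let $w_j$ minimize $w^\T Sw-2e_j^\T w$ subject to $\|w-He_j\|_1\le M$, and put
\[
\hat\Omega_{ij}=e_i^\T w_j+e_j^\T w_i-w_i^\T Sw_j-H_{ij}.
\]
With probability at least $1-C/p$, we have $\|\hat\Omega-\Omega\|_\infty\le C\{\sqrt{\ln p/n}+\delta(1+\eta)\}$.
\end{lemma}
\begin{proof}
We have $\|He_j\|_\Theta\le1$ and $\|e_j\|_\Theta\le\|(I-P)e_j\|_{\So}+\|\Theta\|_2^{1/2}\sqrt\delta\le C$. Apply \eqref{eq:g1} to all pairs among these $2p$ vectors. By bilinearity, $|w^\T(S-\Theta)w'|\le C\sqrt{\ln p/n}$ whenever $w$ and $w'$ are each feasible for one of the programs.

The Woodbury identity gives $L_\Omega=\Omega A(I+A^\T\Omega A)^{-1}A^\T\Omega\preceq M\Omega P\Omega$, and $0\preceq L_\Omega\preceq MI$. Thus $\|L_\Omega\|_\infty\le M^3\delta$ and $\|L_\Omega e_j\|_2^2\le M^4\delta$.

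Put $v_j=\Theta^{-1}e_j=(\Omega+H-L_\Omega)e_j$. Up to a constant, the population objective equals $\|w-v_j\|_\Theta^2$. Comparison with the feasible point $(\Omega+H)e_j$ yields
\[
\|w_j-v_j\|_\Theta^2\le C\{\delta(1+\eta)+\sqrt{\ln p/n}\}.
\]
The lemma now follows from
\[
\hat\Omega_{ij}-\Omega_{ij}=-(L_\Omega)_{ij}-(w_i-v_i)^\T\Theta(w_j-v_j)-w_i^\T(S-\Theta)w_j.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{\upshape Proofs of Theorems \ref{thm1} and \ref{thm2}}]
Choose $\gamma\le1/(4M)$ with $C_0\gamma(2M+2)\le1/8$. Then choose $C_*$ large, next $C_{**}$ large, and finally $c_0$ small.

If $C_*(\psi+\delta)\ge M$, the zero matrix satisfies the claimed bounds. For Theorem \ref{thm2}(ii), this uses $C_*\delta\le C_*c_0\le M/2$. Otherwise $n\ge(C_*/M)^2\ln p$, so Lemma \ref{lem:cond} applies. Each of the two loops, and the estimator of Lemma \ref{lem:pilot}, uses at most $n/4$ rows. At most two of them are run, so there are enough rows.

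\emph{A single round.} Suppose that $2^kC_*\psi\le\epsilon_k\le2M$ and $t=\gamma\epsilon_k/\delta$. Suppose also that $\|\tS\|_2\le2M$, $\|U\|_{L_1}\le M$, and that some $\ell$ satisfies
\begin{equation}\label{eq:ell}
\|N\|_2\le\ell,\qquad\nu\le\ell\epsilon_k,\qquad\ell\le\min(2M,\gamma t).
\end{equation}
We check \eqref{eq:round} with $q'=kq$ and $m=m_k$. The bounds on $t$ are immediate. Since $\psi\ge\sqrt{\ln p/n}$, we have $n2^{-k}\ge(C_*/2M)^22^k\ln p$. This gives $m_k\ge q'+\ln p$ and $m_k\ge cn2^{-k}$. Since $\psi\ge\delta\eta\alpha$,
\[
\tau\ge16\gamma C_*2^k\eta\ge C_1\sqrt{(p+q')/m_k}.
\]
Lemma \ref{lem:round} therefore shows that, with conditional probability at least $1-Ce^{-kq}$,
\begin{equation}\label{eq:quarter}
\|\hat E-U^\T NU\|_\infty\le C_0\gamma(2M+2)\epsilon_k+C2^k\psi\le\epsilon_k/4 .
\end{equation}
These failure probabilities sum to at most $Ce^{-q}$.

\emph{The covariance loop.} We show by downward induction that round $k$ starts with $\|\hat\Sigma-\Sigma\|_\infty\le\epsilon_k$. This holds for $k=K$. Soft thresholding then gives $|\tS_{ij}|\le|\Sigma_{ij}|$ and $|N_{ij}|\le\min(|\Sigma_{ij}|,2\epsilon_k)$. So $\|\tS\|_2\le M$, and \eqref{eq:ell} holds with $\ell=2M$, because $\gamma t\ge\gamma^2C_*$. By \eqref{eq:quarter}, the new error is at most $\epsilon_{k-1}$. The final error is at most $\epsilon_0$, which proves Theorem \ref{thm1}.

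\emph{The initial precision estimate.} Under (c), apply \eqref{eq:clime}. Under (a) or (b), we have $\delta(1+\eta)\le2(\psi+\delta)\le1$, so Lemma \ref{lem:pilot} applies. In either case the error is at most $C_{**}(\psi+\delta)$. This proves Theorem \ref{thm2}(i), and it proves (ii) when $\delta\le\psi$.

\emph{The refinement.} Let $\delta>\psi$ and $s\delta\le c_0$. The initial error is at most $\epsilon_K$, and $s\epsilon_k\le4C_{**}c_0$ for $1\le k\le K$. Suppose that round $k$ starts with error at most $\epsilon_k$. Then $\|\tO\|_{L_1}\le M$, and $\Delta=\tO-\Omega$ has at most $s$ nonzero entries per row, each of magnitude at most $2\epsilon_k$. In particular, $\|\tO^{-1}\|_2\le2M$. We have
\[
N=\Sigma\Delta\tO^{-1},\qquad NU=\Sigma\Delta,\qquad U^\T NU=\Delta+\Delta\Sigma\Delta .
\]
Thus \eqref{eq:ell} holds with $\ell=4M^2s\epsilon_k$ when $c_0$ is small. By \eqref{eq:quarter}, the new error is at most $\epsilon_k/4+4Ms\epsilon_k^2\le\epsilon_{k-1}$. The final error is therefore at most $\epsilon_0=C_*\psi$.

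To estimate $\Sigma$ under (c), take $\tO=\soft(\hat\Omega,\epsilon_0)$ and note that $s\epsilon_0\le C_*c_0$. Then
\[
\tO^{-1}-\Sigma=\Sigma(\Delta\tO^{-1}\Delta-\Delta)\Sigma
\]
has entries of magnitude at most $M^2(8Ms\epsilon_0^2+2\epsilon_0)\le C\psi$.
\end{proof}

For the lower bound, we expose a matrix one row or column at a time, as in the Gaussian bidiagonalization of \cite{dumitriu}. We finish with the conditioned second moment method used for spiked models \cite{perry}. The notation in the rest of the appendix is independent of that for the correction round.

Fix $b>0$. Given $w\in\mathbb R^r$ and $B\in\mathbb R^{r\times r}$, say that a random matrix has \emph{type} $(w,B)$ if it is distributed as
\[
\mathbf W+\begin{pmatrix}w^\T\\ b\,\mathbf ZB\end{pmatrix}\mathbf V^\T ,
\]
where $\mathbf W,\mathbf Z,\mathbf V$ are independent standard Gaussian matrices and the last two have $r$ columns.

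\begin{lemma}\label{lem:peel}
The first row $x$ of a matrix of type $(w,B)$ has law $N(0,(1+\|w\|_2^2)I)$. Delete this row, transpose, and multiply on the left by the reflection that takes $x$ to $\|x\|_2e_1$. There is a vector $g\sim N(0,I_r)$, independent of $x$, such that the result, given $(x,g)$, has type $(w',B')$ with
\[
B'=(I+ww^\T)^{-1/2}B^\T,\qquad w'=b\,(B')^\T(\chi w+g),\qquad\chi=\frac{\|x\|_2}{\sqrt{1+\|w\|_2^2}} .
\]
\end{lemma}
\begin{proof}
The row $x$ equals $\mathbf Vw$ plus standard Gaussian noise. Gaussian conditioning gives
\[
\mathbf V=\Big(\mathbf V'+\frac{xw^\T}{\sqrt{1+\|w\|_2^2}}\Big)(I+ww^\T)^{-1/2},
\]
where $\mathbf V'$ is standard Gaussian and independent of $x$. The transposed remainder equals $b\,\mathbf VB^\T\mathbf Z^\T$ plus independent noise. The reflection preserves the laws of $\mathbf V'$ and of the noise. Take $g$ to be the first row of the reflected $\mathbf V'$.
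\end{proof}

For $h\in\{1,2\}$, let $B$ be the $r\times r$ upper bidiagonal matrix whose diagonal and superdiagonal entries are $1$, except that $B_{rr}=h$. Let $y\in\mathbb R^n$, $\mathbf Z\in\mathbb R^{n\times r}$, $\mathbf V\in\mathbb R^{d\times r}$ and $\mathbf W\in\mathbb R^{n\times d}$ be independent and standard Gaussian. For $a,\epsilon>0$, let $\mathbb P_h$ be the law of $(y,\mathbf X)$, where
\begin{equation}\label{eq:chain}
\mathbf X=\mathbf W+b\,(\sqrt\epsilon\,ye_1^\T+\mathbf ZB)\mathbf V^\T,\qquad b=\sqrt a\,(nd)^{-1/4}.
\end{equation}

\begin{lemma}\label{lem:tv}
There is $c_1\in(0,1]$, depending only on $r$, with the following property. If $n,d>r$, $a\le c_1$, $\epsilon\le\min(1,\sqrt{d/n})$ and $a^{2r}\epsilon\sqrt n\le c_1$, then $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/10$.
\end{lemma}
\begin{proof}
\emph{Exposure.} Reflect the rows of $\mathbf X$ so that $y$ becomes $\chi_0e_1$, where $\chi_0=\|y\|_2$. Let $g_0$ be the first row of the reflected $\mathbf Z$. Given $(y,g_0)$, the resulting matrix $\mathbf X_1$ has type $(w_1,B_1)$, with $B_1=B$ and $w_1=b(\sqrt\epsilon\,\chi_0e_1+B^\T g_0)$. Applying Lemma \ref{lem:peel} a total of $2r-1$ times produces a sequence
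\begin{equation}\label{eq:seq}
y,\ g_0,\ x_1,\ g_1,\ \dots,\ x_{2r-1},\ g_{2r-1},\ \mathbf X_{2r},
\end{equation}
which determines $(y,\mathbf X)$. Let $(w_k,B_k)$ be the successive types.

Put $d_k=d$ for odd $k$ and $d_k=n$ for even $k$. The length of $x_k$ lies between $d_k-r$ and $d_k$. With $u_k=d_k^{1/4}w_k$ and $R_k=(I+w_kw_k^\T)^{-1/2}$, the recursion reads
\begin{equation}\label{eq:rec}
B_{k+1}=R_kB_k^\T,\qquad u_{k+1}=\sqrt a\,B_{k+1}^\T\big(\chi_kd_k^{-1/2}u_k+d_k^{-1/4}g_k\big).
\end{equation}
Let stars denote the deterministic values obtained by replacing each $\chi_k$ by $\sqrt{d_k}$ and each $g_k$ by $0$. Put $m=\min(n,d)$. All $B_k$ and $B_k^*$ have spectral norm at most $3$, and $u_1^*=\sqrt{a\epsilon}\,n^{1/4}e_1$. Hence
\begin{equation}\label{eq:star}
\|u_k^*\|_2^2\le Ca^k\epsilon\sqrt n\le Ca\sqrt m\qquad(1\le k\le2r).
\end{equation}

\emph{A common reference law.} Let $E_l=\operatorname{span}(e_1,\dots,e_l)$. For $l<r$, the matrix $B$ maps $E_l$ into itself, $B^\T$ maps $E_l$ into $E_{l+1}$, and neither restriction depends on $h$. Up to a fixed scalar, $w_{k+1}^*$ is obtained from $w_k^*$ by applying matrices among $R_1^*,\dots,R_k^*$ and one copy of $B$ (for odd $k$) or $B^\T$ (for even $k$). Each $R_i^*$ preserves every subspace that contains $w_i^*$. By induction, for $k\le2r-1$, the vector $w_k^*$ lies in $E_{\lceil k/2\rceil}$ and does not depend on $h$.

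Let $\mathbb Q$ be the law under which the terms of \eqref{eq:seq} are independent, $x_k\sim N(0,(1+\|w_k^*\|_2^2)I)$, and all other terms are standard Gaussian. This law does not depend on $h$. Replace the conditional laws in \eqref{eq:seq} one at a time. This bounds the total variation distance to $\mathbb Q$ by the sum of the expected conditional distances, with expectations under hypothesis $h$. Only $x_1,\dots,x_{2r-1}$ and $\mathbf X_{2r}$ contribute.

\emph{The exposed lines.} Each $\chi_k$ has a chi distribution. For a large $\Lambda=\Lambda(r)$, the event that $\|g_k\|_2\le\Lambda$ and $|\chi_k-\sqrt{d_k}|\le\Lambda$ for all $k<2r$ has probability at least $1-1/(200r)$. Work on this event. We claim that, for $k\le2r$,
\begin{equation}\label{eq:ind}
\|u_k-u_k^*\|_2\le C\sqrt a\,m^{-1/4},\qquad\|B_k-B_k^*\|_2\le Cm^{-1/2}.
\end{equation}
This is immediate for $k=1$. If it holds for $k$, then \eqref{eq:star} gives $\|u_k\|_2\le C\sqrt a\,m^{1/4}$ and
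\begin{equation}\label{eq:outer}
\|w_kw_k^\T-w_k^*(w_k^*)^\T\|_2\le Ca\,d_k^{-1/2}.
\end{equation}
The inverse square root is Lipschitz in spectral norm on matrices $\succeq I$, so $\|R_k-R_k^*\|_2\le Cm^{-1/2}$. Substituting these bounds and $|\chi_kd_k^{-1/2}-1|\le\Lambda m^{-1/2}$ into \eqref{eq:rec} proves \eqref{eq:ind} for $k+1$.

For $v,v'\ge1$, Pinsker's inequality gives $\mathrm{TV}(N(0,vI_j),N(0,v'I_j))\le\sqrt j\,|v-v'|$. By \eqref{eq:outer}, the conditional distance for each $x_k$ is at most $Ca$.

\emph{The remaining matrix.} By \eqref{eq:star} and \eqref{eq:ind}, $\|u_{2r}\|_2^2\le Cc_1$. Write $\mathbf X_{2r}=\mathbf W+\Xi$ according to its type, reusing the letters $\mathbf Z,\mathbf V$ for its factors. Condition their columns to have norms at most $\Lambda\sqrt d$ and $\Lambda\sqrt n$, respectively. For large $\Lambda$, this changes the law by at most $1/100$.

Let bars denote an independent copy. The chi-square divergence from pure noise equals $\mathbb E\exp\langle\Xi,\bar\Xi\rangle-1$, and
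\[
|\langle\Xi,\bar\Xi\rangle|\le(\|u_{2r}\|_2^2+9a\zeta_1)\zeta_2,\qquad
\zeta_1=\frac{\|\mathbf Z^\T\bar{\mathbf Z}\|_F}{\sqrt d},\quad\zeta_2=\frac{\|\bar{\mathbf V}^\T\mathbf V\|_F}{\sqrt n}.
\]
Given the barred matrices, each normalized inner product is a Gaussian variable of variance at most $\Lambda^2$, conditioned on an event of probability at least $1/2$. Thus $\zeta_1$ and $\zeta_2$ have sub-Gaussian norms at most $C$. The divergence is consequently at most $Cc_1$ when $c_1$ is small.

In total, the distance to $\mathbb Q$ is at most $2r/(200r)+1/100+C\sqrt{c_1}$. This is at most $1/20$ for small $c_1$, under either hypothesis.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm3}}]
It suffices to treat the three terms separately.

For the first term, take $A=0$ and $\Omega=I+\epsilon(e_1e_j^\T+e_je_1^\T)$ for $2\le j\le p$, with $\epsilon=c\min(1,\sqrt{\ln p/n})$. These matrices, and also their inverses, are $\epsilon$-separated. Each sample law has Kullback--Leibler divergence at most $Cn\epsilon^2$ from $N(0,I)^{\otimes n}$. Fano's inequality gives the claim.

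For the third term, let $v$ be a flat unit vector on $k=\lceil1/\delta\rceil\le s$ coordinates. The pairs $(I,v)$ and $(I+vv^\T,0)$, padded with zero loadings, belong to $\mathcal F$ and generate the same data. Their covariance matrices differ entrywise by $1/k$, and their precision matrices by $1/(2k)$.

The second term is dominated by the first if $\kappa<1$, so let $\kappa\ge1$. Put $d=p-2$ and choose
\[
a=c_1\kappa^{-1/(2r+1)},\qquad 0<\epsilon\le c_2\min\{1,\kappa^{2r/(2r+1)}/\sqrt n\},
\]
where $c_2$ is small relative to $c_1$. The assumptions of Lemma \ref{lem:tv} hold. Let $v_\pm=(e_1\pm e_2)/\sqrt2$. Form a sample in $\mathbb R^p$ whose $v_+$ component is $y$ and whose last $d$ coordinates are the matrix \eqref{eq:chain}. We specify the $v_-$ component below, and then check that the sample follows \eqref{eq:model} given $\mathbf V$.

In row $i$, put $f=\sqrt\epsilon\,y_ie_1+B^\T z_i$, where $z_i$ is the corresponding row of $\mathbf Z$. Gaussian regression gives $y_i=\theta^\T f+\xi$, with $\xi$ independent of $f$ and $\|\theta\|_2\le C\sqrt\epsilon$. The variance $\sigma_h^2$ of $\xi$ satisfies
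\[
\sigma_h^{-2}=1+\epsilon\|B^{-\T}e_1\|_2^2=1+\epsilon(r-1+h^{-2}).
\]
Under both hypotheses, let the $v_-$ component be independent $N(0,\sigma_1^2)$. Given $\mathbf V$, the sample then follows \eqref{eq:model} with
\[
\Sigma=\sigma_h^2v_+v_+^\T+\sigma_1^2v_-v_-^\T+\sum_{j\ge3}e_je_j^\T,\qquad A=(v_+\theta^\T+b\mathbf V)\operatorname{Cov}(f)^{1/2},
\]
where $\mathbf V$ is placed in the last $d$ rows. For $h=1$, the graph is empty. For $h=2$, it has the single edge $\Omega_{12}=-3\epsilon/8$, and $\Sigma_{12}\ge c\epsilon$. In both cases, $\Sigma$ and $\Omega$ have $L_1$ norm at most $2$.

It remains to check the leverage. For large $p$, with probability at least $19/20$, we have $\sigma_{\min}^2(\mathbf V)\ge d/4$ and every row of $\mathbf V$ has squared norm at most $C\ln p$. The leverage of a row is at most its squared norm divided by the smallest squared singular value. Apply this to $v_+\theta^\T+b\mathbf V$, which has the same column space as $A$. The last $d$ coordinates have leverage at most $C\ln p/p\le p^{-1/2}\le\delta$. The first two have leverage at most
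\[
\frac{C\epsilon}{b^2d}=\frac{C\epsilon\sqrt n}{a\sqrt d}\le\frac{Cc_2}{c_1}\,\delta\le\delta .
\]
Conditioning $\mathbf V$ on this event gives two priors on $\mathcal F$. By Lemma \ref{lem:tv}, their mixture laws are within $1/10+2/20$ in total variation. Every test between them therefore has error probability at least $2/5$ under one of them. This proves the testing claim. Taking $\epsilon$ as large as allowed gives the estimation bounds for $\Omega_{12}$ and $\Sigma_{12}$.
\end{proof}
\end{appendices}

\end{document}
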